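\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\bS}{\mathbb S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\Sd}{\mathcal S_d}
\newcommand{\D}{\Delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\rank}{rank}

\title{Doubly structured mappings of minimal spectral norm:\\ the dissipative case and a dichotomy for\\ matrix convex classes with interior}
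\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For arbitrary matrices $X,Y,Z,W$ and $A$, we determine the spectral norm distance from $A$ to the set of all $\D=[\D_1~\D_2]$ with $\D_1$ dissipative, $\D X=Y$ and $\D^*Z=W$. The answer is a Hermitian matrix inequality in one real parameter, and an optimal $\D_1$ is read off from a spectral factorization. The formula exists because the distance is detected by a single test vector.

We then determine how far this phenomenon extends. A closed matrix convex class of $d\times d$ block matrices with nonempty interior falls into one of two cases. Either it is a generalized ball, and one test vector always suffices. Or, for block sizes $n$ in an arithmetic progression, the number of test vectors needed grows linearly with $n$, and in weighted spectral norms this holds even for estimates within a constant factor. For $d=1$ no assumption on the interior is needed. Up to scalar affine changes, the only such classes for which a bounded number of vectors suffices are the dissipative matrices, the Hermitian matrices, the contractions, and two trivial ones. For positive semidefinite $n\times n$ matrices, $n\ge2$, tests with $n-1$ vectors can be wrong by any factor.

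As an application, we obtain exact spectral norm backward errors of arbitrary eigenpairs and invariant pairs of the port-Hamiltonian pencil of optimal control, under structure-preserving perturbations of its blocks $J$, $R$ and $B$.
\end{abstract}

\section{Introduction}

\begin{problem}[Doubly structured mappings in the spectral norm]\label{prob}
Let $\bS\subseteq\C^{n,n}$, $X\in\C^{n+m,k}$, $Y\in\C^{n,k}$, $Z\in\C^{n,l}$ and $W\in\C^{n+m,l}$, and put
\[
\Sd^{\bS}:=\{\D=[\D_1~\D_2]:\ \D_1\in\bS,\ \D_2\in\C^{n,m},\ \D X=Y,\ \D^*Z=W\}.
\]
Let $A=[A_1~A_2]\in\C^{n,n+m}$ and $\gamma\ge0$.
\begin{itemize}
\item Existence: decide whether some $\D\in\Sd^{\bS}$ satisfies $\|\D-A\|\le\gamma$.
\item Characterization: describe the structured blocks $\D_1$ of all such $\D$.
\item Minimal spectral norm: find the smallest admissible $\gamma$.
\end{itemize}
\end{problem}

The elements of $\Sd^{\bS}$ are the \emph{doubly structured mappings} (DSMs) of Baghel and Sharma~\cite{BagS22}. They govern the backward errors of the pencil
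\begin{equation}\label{eq:pencil}
L(z)=M+zN=\begin{bmatrix}0&J-R&B\\(J-R)^*&0&0\\B^*&0&S\end{bmatrix}
+z\begin{bmatrix}0&E&0\\-E^*&0&0\\0&0&0\end{bmatrix},
\end{equation}
where $J^*=-J$, $R\succeq0$ and $E^*=E$ are $n\times n$, $B$ is $n\times m$, and $S\succ0$. This pencil comes from the optimal control of port-Hamiltonian systems~\cite{MehMS18}. The constraint $R\succeq0$ leads to the class ${\rm Diss}(n)=\{K:K+K^*\succeq0\}$ of dissipative matrices.

For this class, Baghel and Sharma find mappings of minimal Frobenius norm under side conditions on the data, such as equality of the ranges of $X$ and $Z$. They deduce backward errors, or bounds for them, when the eigenvalue is imaginary and the first two blocks of the eigenvector are parallel. Our first result (Theorem~\ref{thm:type2}) solves Problem~\ref{prob} for dissipative matrices with no condition on the data. When $m=0$ and $A=0$, the coupling of the two mapping constraints reduces to the identity $X^*W=Y^*Z$ and the inequality
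\begin{equation}\label{eq:closed}
|\gamma^2x^*z+y^*w|\le\sqrt{(\gamma^2\|x\|^2-\|y\|^2)(\gamma^2\|z\|^2-\|w\|^2)}+2\gamma\sqrt{\re(x^*y)\,\re(z^*w)}
\end{equation}
for all $x=X\xi$, $y=Y\xi$, $z=Z\zeta$, $w=W\zeta$ (Theorem~\ref{thm:type1}).

Mapping problems are usually solved one structure at a time, and it is natural to ask which structures admit such a solution at all. For a nonempty set $\cC$ of matrices, let
\[
\delta(\cC):=\inf_{\D\in\cC}\|\D\|,\qquad
\delta_r(\cC):=\sup_V\ \inf_{\D\in\cC}\|\D V\|,
\]
where $V$ runs over the matrices with at most $r$ orthonormal columns. Thus $\delta_r$ is the best lower bound for $\delta$ that can be obtained from $r$ test vectors. The classical minimal norms $\|y\|/\|x\|$ and $\max\{\|y\|/\|x\|,\|w\|/\|z\|\}$ are instances of $\delta=\delta_1$, and so is our dissipative formula.

Our second result (Theorem~\ref{thm:main}) answers the question for the closed matrix convex classes with nonempty interior. Matrix convex classes are defined in every dimension and are stable under direct sums and compressions. Examples include sectorial matrices, constraints on the numerical range, separate bounds on the Hermitian and skew-Hermitian parts, and blockwise norm bounds. We prove that if some fixed number of test vectors suffices for such a class, then the class is a generalized ball and one vector suffices. The same conclusion follows if the tests are only required to be accurate up to a constant factor in all weighted norms. For classes without block structure we also remove the assumption on the interior (Theorem~\ref{thm:scalar}). This separates the two cones studied in~\cite{BagS22}: the dissipative cone needs one test vector, and the semidefinite cone needs at least $n$. We do not classify the classes of block matrices with empty interior.

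One-sided mapping problems for Jordan and Lie algebras are solved in~\cite{MacMT08,AdhA14}, and the one-sided dissipative problem in the Frobenius norm is solved in~\cite{BagGS21}. Its spectral norm counterpart follows from the constrained dilation theorem of Choi and Li~\cite{ChoL01}. The unstructured two-sided problem is Parrott's theorem~\cite{Par78,DavKW82}. Malamud~\cite{Mal06} reduced two-sided sectorial extension problems to intersections of two operator balls, and described these intersections for equal radii.

The tool behind our positive results, Lemmas~\ref{lem:split} and~\ref{lem:one}, is not new in substance. It is the rank one decomposition used in proofs of the Kalman--Yakubovich--Popov lemma~\cite{Ran96,IwaMF00}. It is closely related to the Li--Sze theorem~\cite{LiS08} and to the decomposition of a bilinear form dominated by two products of Hilbert norms~\cite{HaaM08,ElM}. ElMursi~\cite{ElM} showed by an example that the latter fails for three products. For linear spaces, comparisons of $\delta$ with $\delta_r$ are studied under the name of hyperreflexivity~\cite{Arv75,DavL06,KliP06}, and the case $r=1$ is related to rank one generated cones~\cite{Hil16,BleSV17}. The first step in the proof of our converse is a local form of the Effros--Winkler separation argument~\cite{EffW97}.

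Section~\ref{sec:prelim} collects preliminary results, and Section~\ref{sec:diss} solves the dissipative problem. The dichotomy is proved in Section~\ref{sec:dich} and is completed for classes without block structure in Section~\ref{sec:psd}. Section~\ref{sec:back} gives the backward errors of $L(z)$.

\paragraph{Notation}
We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_*$ for the nuclear norm, $X^\dagger$ for the pseudoinverse, and $K_H=(K+K^*)/2$. Matrices are paired by $\ip TK=\re\tr(T^*K)$. The normal cone of a closed convex set $\cC$ at $K\in\cC$ is
\[
\cN_{\cC}(K)=\{T:\ip{T}{K'-K}\le0\text{ for all }K'\in\cC\}.
\]
A face of a convex cone is a convex subcone that contains the summands of each of its elements. Finally, $\cI=[I_n~0]^T\in\C^{n+m,n}$.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}
A \emph{generalized ball} is a set $\{K:(F^*KG)_H\preceq H\}$, where $F$, $G$ and $H=H^*$ are fixed and some $K_0$ satisfies the inequality strictly.
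\end{definition}

The choice $F=-G=I$, $H=0$ gives ${\rm Diss}(n)$. The choice $F=[I~0]$, $G=[0~I]$, $H=I/2$ gives the contractions.

We say that a nonempty closed convex set $\cC$ \emph{splits} if it has the following property: whenever $UV^*\in\cN_{\cC}(K)$, there is an orthonormal basis $(s_j)$ such that $(Us_j)(Vs_j)^*\in\cN_{\cC}(K)$ for all $j$. For invertible $C_L,C_R$ we have
\begin{equation}\label{eq:normal}
\cN_{C_L\cC C_R}(C_LKC_R)=C_L^{-*}\,\cN_{\cC}(K)\,C_R^{-*}.
\end{equation}
Hence splitting is preserved by $K\mapsto C_L(K-A)C_R$. It is also preserved when the elements of $\cC$ are bordered by fixed rows and columns, because the corresponding entries of a normal vector are unrestricted.

\begin{lemma}\label{lem:split}
Generalized balls, the space of Hermitian matrices, and single points split.
\end{lemma}
\begin{proof}
The case of a point is trivial. If $U$ or $V$ has a unit null vector $s$, we take $s$ as a basis vector and continue on $s^\perp$. So we may assume that $U$ and $V$ have full column rank.

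For a generalized ball, strict feasibility shows that the normal vectors at $K$ are the matrices $FPG^*$, where $P\succeq0$ has range in $\mathcal K=\ker(H-(F^*KG)_H)$. For $0\ne e\in\mathcal K$,
\[
\re\,(Fe)^*(K-K_0)Ge=e^*\big(H-(F^*K_0G)_H\big)e>0,
\]
so $F$ and $G$ are injective on $\mathcal K$. Write $UV^*=FP_0P_0^*G^*$, where $P_0$ has full column rank and range in $\mathcal K$. Then $U=FP_0\Gamma$ and $V=GP_0\Gamma^{-*}$ for an invertible $\Gamma$. Let $(s_j)$ be an orthonormal basis with $\Gamma^*\Gamma s_j=\sigma_js_j$. Then $\Gamma^{-*}s_j=\sigma_j^{-1}\Gamma s_j$, and
\[
(Us_j)(Vs_j)^*=\sigma_j^{-1}F(P_0\Gamma s_j)(P_0\Gamma s_j)^*G^*
\]
is a normal vector.

For the Hermitian matrices, $UV^*$ is skew-Hermitian. Hence $V=U\Gamma$ with $\Gamma^*=-\Gamma$, and we take an orthonormal eigenbasis of $\Gamma$.
\end{proof}

\begin{lemma}\label{lem:one}
If $\cC$ splits and $\delta(\cC)>0$, then there are unit vectors $a,b$ with $\re a^*Kb\ge\delta(\cC)$ for all $K\in\cC$. In particular, $\delta(\cC)=\delta_1(\cC)$ for every set that splits.
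\end{lemma}
\begin{proof}
Let $K_*\in\cC$ have minimal norm. By the optimality condition there is $T\in\cN_{\cC}(K_*)$ with $\|T\|_*=1$ and $\ip{-T}{K_*}=\|K_*\|$. Write $T=UV^*$, where $U$ and $V$ have Frobenius norm one. For a splitting basis, put $a_j=-Us_j$ and $b_j=Vs_j$. Then
\[
\sum_j\re a_j^*K_*b_j=\|K_*\|,\qquad \sum_j\|a_j\|\|b_j\|\le1.
\]
So $\re a_j^*K_*b_j=\|K_*\|\|a_j\|\|b_j\|>0$ for some $j$. Since $-a_jb_j^*\in\cN_{\cC}(K_*)$, we have $\re a_j^*Kb_j\ge\re a_j^*K_*b_j$ for all $K\in\cC$.
\end{proof}

\subsection{Mapping and factorization results}

We use two published theorems.

\begin{theorem}[\cite{Par78,DavKW82}]\label{thm:parrott}
There is a matrix $\D$ with $\D X=Y$, $\D^*Z=W$ and $\|\D\|\le\gamma$ if and only if $X^*W=Y^*Z$, $Y^*Y\preceq\gamma^2X^*X$ and $W^*W\preceq\gamma^2Z^*Z$.
\end{theorem}

\begin{theorem}[\cite{Yak70}]\label{thm:factor}
If a matrix polynomial $\Phi$ satisfies $\Phi(\omega)\succeq0$ for all $\omega\in\R$, then there is a matrix polynomial $\Psi$ with $\Phi(\omega)=\Psi(\omega)^*\Psi(\omega)$ for all $\omega\in\R$.
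\end{theorem}

\section{Solution to the dissipative mapping problem in the spectral norm}\label{sec:diss}

Let $Y_A=Y-AX$ and $W_A=W-A^*Z$. An evident necessary condition in Problem~\ref{prob} is
\begin{equation}\label{eq:rows}
W_A^*W_A\preceq\gamma^2Z^*Z.
\end{equation}
For $\zeta\in\C^l$, $\xi\in\C^k$ and $a,b\in\C^n$, put
\begin{equation}\label{eq:uv}
u=Z\zeta+a,\qquad v=X\xi+\cI b,\qquad \ell=\zeta^*W^*v+a^*Y\xi-u^*Av.
\end{equation}
Every $\D\in\Sd^{\bS}$ satisfies
\begin{equation}\label{eq:ident}
u^*(\D-A)v=\ell+a^*\D_1b.
\end{equation}

\begin{lemma}\label{lem:block}
A matrix $K\in\bS$ is the first block of some $\D\in\Sd^{\bS}$ with $\|\D-A\|\le\gamma$ if and only if \eqref{eq:rows} holds and
\begin{equation}\label{eq:form}
|\ell+a^*Kb|\le\gamma\|u\|\|v\|\qquad\text{for all }\zeta,\xi,a,b.
\end{equation}
\end{lemma}
\begin{proof}
Necessity follows from \eqref{eq:ident}. For the converse, set
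\[
\hat Z=[Z~~I_n],\qquad \hat X=[X~~\cI],\qquad
\hat K=\begin{bmatrix}W^*X&W^*\cI\\Y&K\end{bmatrix}-\hat Z^*A\hat X.
\]
With $\hat u=(\zeta,a)$ and $\hat v=(\xi,b)$, we have $u=\hat Z\hat u$, $v=\hat X\hat v$ and $\ell+a^*Kb=\hat u^*\hat K\hat v$. By \eqref{eq:form}, this form depends only on $(u,v)$, and $\hat K=\hat Z^*D\hat X$ for some $D$ with $\|D\|\le\gamma$. The two block rows of this identity read
\[
Z^*D\hat X=W_A^*\hat X,\qquad (A+D)\hat X=[Y~~K].
\]
By Theorem~\ref{thm:parrott}, there is $D'$ with $D'\hat X=D\hat X$, $D'^*Z=W_A$ and $\|D'\|\le\gamma$. Take $\D=A+D'$.
\end{proof}

The next result eliminates $K$. It assumes no consistency of the data.

\begin{theorem}\label{thm:general}
Suppose that $\bS$ splits. There is $\D\in\Sd^{\bS}$ with $\|\D-A\|\le\gamma$ if and only if \eqref{eq:rows} holds and
\begin{equation}\label{eq:test}
\re\ell+\inf_{K\in\bS}\re a^*Kb\le\gamma\|u\|\|v\|\qquad\text{for all }\zeta,\xi,a,b.
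\end{equation}
If $\Sd^{\bS}\ne\emptyset$, then $\delta(\Sd^{\bS}-A)=\delta_1(\Sd^{\bS}-A)$.
\end{theorem}
\begin{proof}
Necessity again follows from \eqref{eq:ident}. Assume \eqref{eq:rows} and \eqref{eq:test}. For $\eps>0$, let
\[
C_L=(\hat Z^*\hat Z+\eps I)^{-1/2},\qquad C_R=(\hat X^*\hat X+\eps I)^{-1/2}.
\]
The set $\cC=\{C_L\hat KC_R:K\in\bS\}$ splits. Since $\|\hat ZC_L\|\le1$ and $\|\hat XC_R\|\le1$, Lemma~\ref{lem:one} and \eqref{eq:test} give $\delta(\cC)\le\gamma$. Thus some $K_\eps\in\bS$ satisfies
\[
|\ell+a^*K_\eps b|\le\gamma\,(\|u\|^2+\eps\|\hat u\|^2)^{1/2}(\|v\|^2+\eps\|\hat v\|^2)^{1/2}
\]
for all $\hat u,\hat v$. The matrices $K_\eps$ stay bounded as $\eps\to0$. A limit point lies in $\bS$ and satisfies \eqref{eq:form}, so Lemma~\ref{lem:block} applies.

Now suppose that $\Sd^{\bS}\neq\emptyset$, and let $\gamma=\delta_1(\Sd^{\bS}-A)$. For all vectors $u,v$,
\[
\inf_{\D\in\Sd^{\bS}}\re u^*(\D-A)v\le\gamma\|u\|\|v\|.
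\]
Taking $u=Z\zeta$ gives \eqref{eq:rows}, and \eqref{eq:ident} gives \eqref{eq:test}. Hence $\delta(\Sd^{\bS}-A)\le\gamma$.
\end{proof}

\subsection{Type-2 dissipative mappings}

As in~\cite{BagS22}, Type-2 refers to the general case and Type-1 to the case $m=0$. For $t>0$, define a Hermitian form in $(\zeta,\xi,s)\in\C^{l+k+n}$ by
\[
q_t(\zeta,\xi,s)=\gamma\|u\|^2+\gamma\|v\|^2-2\re\ell,\qquad\text{with $a=s$ and $b=ts$ in \eqref{eq:uv}}.
\]
Its matrix is affine in $\gamma$ and quadratic in $t$.

\begin{theorem}\label{thm:type2}
Let $\bS={\rm Diss}(n)$, let $X,Y,Z,W,A$ be arbitrary, and let $\gamma>0$.
\begin{enumerate}
\item {\rm Existence:} there is $\D\in\Sd^{\bS}$ with $\|\D-A\|\le\gamma$ if and only if \eqref{eq:rows} holds and $q_t$ is positive semidefinite for all $t>0$.
\item {\rm Characterization:} if \eqref{eq:rows} holds, the first blocks of these $\D$ are exactly the matrices $\D_1=A_1-L_1^*L_2$, where $L_0,\dots,L_3$ range over the constant matrices with
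\begin{equation}\label{eq:sos}
q_t(\zeta,\xi,s)=\Big\|L_0\begin{bmatrix}\zeta\\\xi\end{bmatrix}+L_1s+tL_2s\Big\|^2+t\|L_3s\|^2\qquad\text{for all }t>0,\ \zeta,\xi,s.
\end{equation}
\item {\rm Minimal norm:} $\Sd^{\bS}\neq\emptyset$ if and only if some $\gamma$ satisfies the conditions in part~1. In that case $\min\{\|\D-A\|:\D\in\Sd^{\bS}\}$ is the infimum of these $\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
The infimum in \eqref{eq:test} is $0$ if $ab^*\succeq0$, and $-\infty$ otherwise. The pairs $(a,b)$ with $ab^*\succeq0$ form the closure of $\{(s,ts):s\in\C^n,\ t>0\}$. We may multiply $(\zeta,a)$ by any $c>0$ and $(\xi,b)$ by $1/c$. So \eqref{eq:test} is unchanged in content if $\|u\|\|v\|$ is replaced by $(\|u\|^2+\|v\|^2)/2$. Part~1 now follows from Lemma~\ref{lem:split} and Theorem~\ref{thm:general}. Part~3 follows because $\Sd^{\bS}$ is closed.

For part~2, let $Q(\zeta,\xi,a,b)=\gamma\|u\|^2+\gamma\|v\|^2-2\re\ell$. Scaling $(\zeta,a)$ by complex numbers shows that \eqref{eq:form} is equivalent to $Q-2\re a^*Kb\ge0$. This in turn is equivalent to an identity
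\begin{equation}\label{eq:gram}
Q-2\re a^*Kb=\Big\|L_0\begin{bmatrix}\zeta\\\xi\end{bmatrix}+L_1a+L_2b\Big\|^2.
\end{equation}
The only term of $Q$ that involves both $a$ and $b$ is $2\re a^*A_1b$. Hence \eqref{eq:gram} forces $K=A_1-L_1^*L_2$. If $K$ is dissipative, it also gives \eqref{eq:sos} with $L_3=(2K_H)^{1/2}$.

Conversely, assume \eqref{eq:sos} and put $K=A_1-L_1^*L_2$. The two sides of \eqref{eq:gram} have the same $(a,b)$ block by the definition of $K$. Comparing the coefficients of $1$, $t$ and $t^2$ in \eqref{eq:sos} shows that their other blocks agree too, and that $2K_H=L_3^*L_3\succeq0$. Lemma~\ref{lem:block} finishes the proof.
\end{proof}

\begin{remark}\label{rem:construct}
One spectral factorization produces a solution. Apply Theorem~\ref{thm:factor} to the matrix of $q_{\omega^2}$. The degrees of its diagonal entries force the factor to have the form $\Psi(\omega)=[L_0~~L_1+\omega L_3+\omega^2L_2]$. Averaging over $\pm\omega$ gives \eqref{eq:sos}, and hence $\D_1$. The block $\D_2$ then comes from Parrott's completion. For real data, $(\D+\overline\D)/2$ is a real solution with the same bound.
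\end{remark}

Expanding $q_t$ in $s$ gives
\[
q_t=q^0+2\re s^*g_t+s^*\big(\gamma(1+t^2)I+2t(A_1)_H\big)s,
\]
where
\begin{equation}\label{eq:qg}
q^0=\gamma\|Z\zeta\|^2+\gamma\|X\xi\|^2-2\re\zeta^*W_A^*X\xi,\qquad
g_t=\gamma Z\zeta-Y_A\xi+t\,\cI^*(\gamma X\xi-W_A\zeta).
\end{equation}
If $A_1$ is dissipative, for instance if $A=0$, we can minimize over $s$. Then $q_t$ is positive semidefinite if and only if
\begin{equation}\label{eq:reduced}
q^0\ge g_t^*\big(\gamma(1+t^2)I+2t(A_1)_H\big)^{-1}g_t\qquad\text{for all }\zeta,\xi.
\end{equation}
This is a matrix inequality of order $k+l$. For vector data it has order two.

\subsection{Type-1 dissipative mappings}

\begin{theorem}\label{thm:type1}
Let $m=0$ and $\gamma>0$. There is a dissipative $\D$ with $\D X=Y$, $\D^*Z=W$ and $\|\D\|\le\gamma$ if and only if
\[
X^*W=Y^*Z,\quad Y^*Y\preceq\gamma^2X^*X,\quad W^*W\preceq\gamma^2Z^*Z,\quad (X^*Y)_H\succeq0,\quad (Z^*W)_H\succeq0,
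\]
and \eqref{eq:closed} holds for all $x=X\xi$, $y=Y\xi$, $z=Z\zeta$, $w=W\zeta$.
\end{theorem}
\begin{proof}
The five displayed conditions are clearly necessary, so assume them. They include \eqref{eq:rows} for $A=0$. Put
\[
D_x=\gamma^2\|x\|^2-\|y\|^2,\quad D_z=\gamma^2\|z\|^2-\|w\|^2,\quad \rho_x=\re x^*y,\quad \rho_z=\re z^*w.
\]
Let $f=\gamma z-y$ and $e=\gamma x-w$, so that $g_t=f+te$. Since $w^*x=z^*y$,
\[
\gamma q^0=\|f\|^2+D_x=\|e\|^2+D_z.
\]
Therefore \eqref{eq:reduced} reads $D_x+t^2D_z\ge2t\re f^*e$, that is,
\[
(D_x+2t\gamma\rho_x)+(t^2D_z+2t\gamma\rho_z)\ge2t\re(\gamma^2x^*z+y^*w).
\]
This holds for all complex multiples of $\zeta$ if and only if
\[
|\gamma^2x^*z+y^*w|^2\le(D_x+2t\gamma\rho_x)(D_z+2\gamma\rho_z/t).
\]
The infimum of the right-hand side over $t>0$ is $(\sqrt{D_xD_z}+2\gamma\sqrt{\rho_x\rho_z})^2$.
\end{proof}

The criterion gives the exact worst-case price of dissipativity in terms of the angle between the two ranges.

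\begin{corollary}
Let $m=0$ and $X^*W=Y^*Z$, and suppose that each of $\D X=Y$ and $\D^*Z=W$ has a dissipative solution. Suppose that the smallest principal angle $\theta$ between the ranges of $X\ne0$ and $Z\ne0$ is positive. Let $\gamma_0=\max\{\|YX^\dagger\|,\|WZ^\dagger\|\}$, which is the minimal norm without structure. Then $\Sd^{{\rm Diss}(n)}\neq\emptyset$ and
\[
\gamma_0\le\delta\big(\Sd^{{\rm Diss}(n)}\big)\le\frac{\gamma_0}{\sin(\theta/2)}.
\]
For $n\ge3$, the upper bound is attained for every $\theta\in(0,\pi/2]$.
\end{corollary}
\begin{proof}
We may assume that $\gamma_0>0$. For unit $x,z$ and $\gamma\ge\gamma_0$, the left-hand side of \eqref{eq:closed} is at most $\gamma^2\cos\theta+\gamma_0^2$, and the right-hand side is at least $\gamma^2-\gamma_0^2$. These two numbers agree at $\gamma=\gamma_0/\sin(\theta/2)$. Both estimates are equalities for vector data with $x^*z=\cos\theta$ and $y=w$ orthogonal to $x$ and $z$.
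\end{proof}

\section{The structures that admit a bounded number of test vectors}\label{sec:dich}

Fix $d\ge1$, and view $\C^{dn,dn}=\C^{d,d}\otimes\C^{n,n}$ as the space of $d\times d$ block matrices with blocks of order $n$. When a matrix $V\in\C^{n',n}$ acts on block matrices or block vectors, we identify it with $I_d\otimes V$. Direct sums are formed block by block.

\begin{definition}
A \emph{matrix convex class} is a sequence $\bS=(\bS_n)_{n\ge1}$ of nonempty closed sets $\bS_n\subseteq\C^{dn,dn}$ such that
\[
V_1^*K_1V_1+V_2^*K_2V_2\in\bS_n
\]
whenever $K_i\in\bS_{n_i}$, $V_i\in\C^{n_i,n}$ and $V_1^*V_1+V_2^*V_2=I_n$. It is a \emph{ball class} if there is a generalized ball $\{K\in\C^{d,d}:(F^*KG)_H\preceq H\}$ such that, for all $n$,
\begin{equation}\label{eq:ballclass}
\bS_n=\big\{K:\big((F\otimes I_n)^*K(G\otimes I_n)\big)_H\preceq H\otimes I_n\big\}.
\end{equation}
\end{definition}

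Every level of a matrix convex class is convex, and the class is closed under direct sums, unitary similarities and compressions.

\begin{theorem}\label{thm:main}
Let $\bS$ be a matrix convex class such that $\bS_1$ has nonempty interior in $\C^{d,d}$.
\begin{enumerate}
\item If $\bS$ is a ball class, then $\delta=\delta_1$ on every nonempty set $\Sd^{\bS_n}-A$, and on every set $C_L(\bS_n-A)C_R$ with invertible $C_L,C_R$.
\item Otherwise there is $n_0$ such that the following hold for every $r\ge1$ and $n=n_0r$.
\begin{enumerate}
\item There are data $X,Y,Z,W$ with $\Sd^{\bS_n}\ne\emptyset$ and $\delta_r(\Sd^{\bS_n})<\delta(\Sd^{\bS_n})$.
\item For every $\kappa\ge1$ there are $A$ and invertible $C_L,C_R$ such that $\cC=C_L(\bS_n-A)C_R$ satisfies $\delta(\cC)>\kappa\,\delta_r(\cC)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The proof uses three lemmas. The first shows that the free block $\D_2$ lets DSM problems simulate any right weight.

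\begin{lemma}\label{lem:embed}
Let $\cC$ be a nonempty closed convex set of square matrices, and let $\kappa\geq1$. If $\delta((\cC-A)C_R)>\kappa\,\delta_r((\cC-A)C_R)$ for some $A$ and some square $C_R$, then there are data with $\Sd^{\cC}\ne\emptyset$ and $\delta(\Sd^{\cC})>\kappa\,\delta_r(\Sd^{\cC})$.
\end{lemma}
\begin{proof}
For $\tau>0$, take $X=\left[\begin{smallmatrix}\tau C_R\\I\end{smallmatrix}\right]$, $Y=\tau AC_R$, $Z=0$ and $W=0$. Then $\tau^{-1}\Sd^{\cC}$ equals
\[
\cC_\tau=\{[\tau^{-1}K~~(A-K)C_R]:K\in\cC\},
\]
and $\delta(\cC_\tau)\ge\delta((\cC-A)C_R)$.

Choose a sequence $\tau\to\infty$ along which $\delta_r(\cC_\tau)$ tends to its upper limit $\beta$, and along which nearly optimal test matrices converge to some $\left[\begin{smallmatrix}V'\\V''\end{smallmatrix}\right]$. Then $\beta\le\|(A-K)C_RV''\|$ for each fixed $K\in\cC$. Since $V''$ is a contraction of rank at most $r$, it follows that $\beta\le\delta_r((\cC-A)C_R)$. So every large $\tau$ works.
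\end{proof}

The second lemma turns an estimate by test vectors into a decomposition of normal vectors.

\begin{lemma}\label{lem:decomp}
Let $\cC$ be closed and convex, and suppose that $\delta(\cC-A)\le\kappa\,\delta_r(\cC-A)$ for all $A$. Then every $T\in\cN_{\cC}(K)$ is a finite sum of matrices $T_j\in\cN_{\cC}(K)$ with $\rank T_j\le r$ and $\sum_j\|T_j\|_*\le\kappa\|T\|_*$.
\end{lemma}
\begin{proof}
We may assume that $K=0$ and $\|T\|_*=1$. The set
\[
\mathcal R=\{T'\in\cN_{\cC}(0):\rank T'\le r,\ \|T'\|_*\le1\}
\]
is compact and contains $0$. We must show that $T/\kappa$ lies in its convex hull. It suffices to find, for each $D$ with $\ip TD>0$, some $T_0\in\mathcal R$ with $\ip{T_0}D\ge\ip TD/\kappa$.

For $\tau>0$ we have $\delta(\cC-\tau D)\ge\tau\ip TD$. So there is a test matrix $V$ with
\[
\|(\tau D-K')V\|\ge\tau\ip TD/\kappa-\tau^2\qquad\text{for all }K'\in\cC.
\]
For small $\tau$, separate the convex set $(\tau D-\cC)V$ from the open norm ball of this radius. This gives a matrix $T_\tau$ of rank at most $r$, with $\|T_\tau\|_*\le1$ and
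\[
\ip{T_\tau}{\tau D-K'}\ge\tau\ip TD/\kappa-\tau^2\qquad\text{for all }K'\in\cC.
\]
Let $T_0$ be a limit point as $\tau\to0$. Fixing $K'$ shows that $T_0\in\mathcal R$. Taking $K'=0$ and dividing by $\tau$ gives the required inequality.
\end{proof}

The third lemma is the main step. It shows that a class other than a ball class has normal vectors of large rank with very restricted decompositions.

\begin{lemma}\label{lem:rigid}
Let $\bS$ be as in Theorem~\ref{thm:main}, and suppose that it is not a ball class. Then there is $n_0$ with the following property. For every $r\ge1$ and $n=n_0r$, there exist $K\in\bS_n$, an integer $p\ge2r$, matrices $F_0,G_0\in\C^{dn,p}$ of full column rank, and a closed convex cone $\cP$ of positive semidefinite $p\times p$ matrices, such that
\begin{enumerate}
\item $F_0\cP G_0^*$ is a face of $\cN_{\bS_n}(K)$;
\item $I_p\in\cP$, and every diagonal matrix in $\cP$ is a multiple of $I_p$.
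\end{enumerate}
\end{lemma}

\begin{proof}
After translating the levels by $K_0\otimes I_n$, we may assume that $\bS_1$ contains all matrices of norm at most some $\rho>0$. Then $0$ is interior to every $\bS_n$. Indeed, every small matrix is an average of matrices $E_j\otimes H_j$, where $(E_j)$ is a real basis of $\C^{d,d}$ and the $H_j$ are small and Hermitian. Each of these is unitarily similar to a direct sum of elements of $\bS_1$.

The normal cones, which we write as $\cN(K)$, are therefore pointed and generated by their extreme rays. Also $\ip TK>0$ for $0\ne T\in\cN(K)$. Call $(K,T)$ an \emph{extreme pair} if $T$ spans an extreme ray of $\cN(K)$.

\medskip
\emph{Step 1: a normal vector gives an inequality on all levels.}
Let $K\in\bS_n$ and $T\in\cN(K)$. Define a Hermitian $H\in\C^{n,n}$ by
\begin{equation}\label{eq:H}
\tr(HP)=\tfrac12\ip{T}{PK+KP}\qquad\text{for all Hermitian }P\in\C^{n,n}.
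\end{equation}
For $K'\in\bS_{n'}$, $V\in\C^{n',n}$ and small $\eps\ge0$, the matrix
\[
(I-\eps V^*V)^{1/2}K(I-\eps V^*V)^{1/2}+\eps V^*K'V
\]
belongs to $\bS_n$. Pairing it with $T$ and differentiating at $\eps=0$ gives
\begin{equation}\label{eq:lmi}
\ip{T}{V^*K'V}\le\tr(HV^*V)\qquad\text{for all }V.
\end{equation}
Taking $K'=0$ shows that $H\succeq0$. Let $\cB(K,T)\supseteq\bS$ be the class of all $K'$, of all sizes, that satisfy \eqref{eq:lmi}.

The class $\bS$ is the intersection of the classes $\cB(K,T)$ over all extreme pairs. Indeed, if $K'\notin\bS_n$, then $K=\tau K'$ is a boundary point for some $0<\tau<1$. An extreme normal vector $T$ at $K$ satisfies $\ip T{K'}>\ip TK=\tr H$, so \eqref{eq:lmi} fails for $V=I$.

\medskip
\emph{Step 2: a normal vector of rank one gives a ball class.}
Let $T=uv^*\ne0$, and write $u=\sum F_{ij}e_i\otimes e_j$ and $v=\sum G_{ij}e_i\otimes e_j$ with $F,G\in\C^{d,n}$. For $h=\sum_je_j\otimes Ve_j$ we have
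\[
Vu=(F\otimes I)h,\qquad Vv=(G\otimes I)h,\qquad \tr(HV^*V)=h^*(H^T\otimes I)h.
\]
So \eqref{eq:lmi} is the inequality in \eqref{eq:ballclass}, with $H^T$ in place of $H$.

Suppose that $H^Te=0$. For $K'\in\C^{d,d}$ with $\|K'\|\le\rho$ we have $H^T\pm(F^*K'G)_H\succeq0$, and hence $(F^*K'G)_He=0$. Applying this also to $iK'$ gives $F^*K'Ge=0$ and $G^*K'^*Fe=0$. Since $F,G\ne0$, it follows that $Fe=Ge=0$. In particular,
\begin{equation}\label{eq:kernel}
\tr(HV^*V)=0\quad\Longrightarrow\quad Vu=Vv=0.
\end{equation}
We can therefore restrict the inequality to the range of $H^T$ and make its right-hand side the identity by a congruence. Thus $\cB(K,T)$ is a ball class.

The parameters of this ball class can be taken in a fixed compact set. By the polar decomposition, the normalized inequality is unchanged if $\Gamma=\left[\begin{smallmatrix}F\\G\end{smallmatrix}\right]$ is replaced by $(\Gamma\Gamma^*)^{1/2}$. So we may take $F,G\in\C^{d,2d}$, and we rescale them so that $\|F\|=\|G\|$. The inequality holds for all $K'\in\C^{d,d}$ with $\|K'\|\le\rho$, and the numerical radius of a matrix is at least half its norm. Hence $\|F\|\|G\|\le2/\rho$.

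\medskip
\emph{Step 3: one of the following alternatives holds.}
\begin{itemize}
\item[(A)] Some extreme pair $(K_1,T_1)$ has $\rank T_1\ge2$.
\item[(B)] Every extreme pair has $\rank T=1$, and there are extreme pairs $(K_1,T_1)$, $(K_2,T_2)$ such that no extreme pair satisfies $\cB(K,T)\subseteq\cB(K_1,T_1)\cap\cB(K_2,T_2)$.
\end{itemize}
Extreme pairs exist, because the class of all matrices is a ball class. Suppose that both alternatives fail. By Steps 1 and 2, $\bS$ is then the intersection of a downward directed family of ball classes. By the Lindel\"of property, applied on each level, countably many members already have intersection $\bS$. So the family contains a decreasing sequence $\cB_j$ with intersection $\bS$.

Pass to a subsequence whose parameters $(F_j,G_j)$ converge, and let $\cB$ be the ball class defined by the limit. Then $\bS\subseteq\cB$. If $K'\in\cB$ and $0\le\tau<1$, then $\tau K'$ satisfies the inequality of $\cB$ strictly. Hence $\tau K'\in\cB_j$ for all large $j$, and so $\tau K'\in\bS$. By closedness $\bS=\cB$, contrary to our assumption.

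\medskip
\emph{Step 4: the face.}
Let $i$ range over $\{1\}$ in case (A) and over $\{1,2\}$ in case (B). Let $K_i\in\bS_{n_i}$, and put
\[
n_0=\sum_in_i,\qquad K=\bigoplus_iK_i\otimes I_r\in\bS_{n_0r}.
\]
For a unit vector $e\in\C^r$, let $V_{i,e}$ be the isometry that sends $x\in\C^{n_i}$ to $x\otimes e$ in the $i$th summand. Its range reduces $K$, and $V_{i,e}^*KV_{i,e}=K_i$.

Replacing this copy of $K_i$ by another element of $\bS_{n_i}$ keeps $K$ in the class. Hence the map $T\mapsto V_{i,e}^*TV_{i,e}$ sends $\cN(K)$ into $\cN(K_i)$. Since each $\R_+T_i$ is a face of $\cN(K_i)$, the set
\[
\cF=\{T\in\cN(K):V_{i,e}^*TV_{i,e}\in\R_+T_i\text{ for all }i,e\}
\]
is a closed face of $\cN(K)$. We claim that
\begin{equation}\label{eq:face}
\cF=\Big\{\bigoplus_iT_i\otimes P_i:\ P_i\in\C^{r,r},\ P_i\succeq0\Big\}.
\end{equation}

Since $\bS$ is closed under compressions, $V_{i,e}T_iV_{i,e}^*\in\cF$. This gives the inclusion $\supseteq$. Conversely, polarization in $e$ shows that the $i$th diagonal block of any $T\in\cF$ has the form $T_i\otimes P_i$ with $P_i\succeq0$. This proves \eqref{eq:face} in case (A).

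In case (B), we must also show that the off-diagonal blocks vanish. It suffices to do so when $T$ spans an extreme ray of $\cF$. Then $(K,T)$ is an extreme pair, so $T=uv^*$. Suppose that $V_{i,e}^*TV_{i,e}=cT_i$. Then \eqref{eq:H} gives $V_{i,e}^*HV_{i,e}=cH_i$, where $H$ and $H_i$ belong to $(K,T)$ and $(K_i,T_i)$. If $c>0$, substituting $V=V'V_{i,e}^*$ in \eqref{eq:lmi} shows that $\cB(K,T)\subseteq\cB(K_i,T_i)$.

By (B), this cannot happen for both values of $i$. So for one of them we have $c=0$, and hence $V_{i,e}^*HV_{i,e}=0$, for every $e$. By \eqref{eq:kernel}, $u$ and $v$ both vanish on that summand. Thus $T$ is supported on the other summand, and \eqref{eq:face} follows.

\medskip
\emph{Step 5: the choice of basis.}
Take full rank factorizations $T_i=F_iG_i^*$ with $p_i$ columns. In both cases $\sum_ip_i\ge2$. Let
\[
F_0=\bigoplus_iF_i\otimes I_r,\qquad G_0=\bigoplus_iG_i\otimes I_r,\qquad
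\cP=\Big\{\bigoplus_iI_{p_i}\otimes P_i:P_i\succeq0\Big\}.
\]
Then $\cF=F_0\cP G_0^*$, $p=r\sum_ip_i\ge2r$, and $I_p\in\cP$. All elements of $\cP$ commute with the orthogonal projection $\Pi\ne0,I$ onto the first $r$ coordinates.

Choose a unit vector $f_1$ that is not an eigenvector of $\Pi$. Complete it to an orthonormal basis with $f_j^*\Pi f_1\ne0$ for all $j\ge2$. A matrix that is diagonal in this basis and commutes with $\Pi$ is a multiple of the identity. Absorbing this unitary change of basis into $F_0$ and $G_0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 1 follows from Lemmas~\ref{lem:split} and~\ref{lem:one} and Theorem~\ref{thm:general}.

For part 2, use the objects of Lemma~\ref{lem:rigid}. Fix invertible $C_L,C_R$, and suppose that $\delta\le\kappa\delta_r$ on $C_L(\bS_n-A)C_R$ for all $A$. Apply Lemma~\ref{lem:decomp} and \eqref{eq:normal} to $T=F_0G_0^*$. The summands lie in the face $F_0\cP G_0^*$ and have rank at most $r<p$. So there are singular matrices $\Sigma_j\in\cP$ with
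\begin{equation}\label{eq:sum}
\sum_j\Sigma_j=I_p,\qquad
\sum_j\|\tilde F\Sigma_j\tilde G^*\|_*\le\kappa\|\tilde F\tilde G^*\|_*,
\end{equation}
where $\tilde F=C_L^{-*}F_0$ and $\tilde G=C_R^{-1}G_0$. By choosing the weights, we can make $\tilde F$ and $\tilde G$ any matrices of full column rank. Let $D=\operatorname{diag}(\eps,\eps^2,\dots,\eps^p)$ with $0<\eps<1$.

(a) Take $\kappa=1$, $C_L=I$ and $\tilde G=F_0D$. The matrices $F_0\Sigma_jDF_0^*$ add up to the positive semidefinite matrix $F_0DF_0^*$, whose nuclear norm is its trace. By \eqref{eq:sum}, the nuclear norm of each summand equals the real part of its trace. So each summand is Hermitian positive semidefinite. Hence $\Sigma_j$ commutes with $D$ and is diagonal. It is then a singular multiple of $I_p$, so every $\Sigma_j$ vanishes. This contradicts \eqref{eq:sum}. Thus $\delta>\delta_r$ on $(\bS_n-A)C_R$ for some $A$, and Lemma~\ref{lem:embed} gives (a).

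(b) Take $\tilde F=U_0D^{-1}$ and $\tilde G=U_0D$, where $U_0$ has orthonormal columns. The singular elements of $\cP$ with trace one form a compact set that contains no diagonal matrix. So there is $c>0$, independent of $\eps$, such that every singular $\Sigma\in\cP$ has an off-diagonal entry of modulus at least $c\tr\Sigma$. As $\Sigma$ is Hermitian, such an entry occurs below the diagonal. Therefore
\[
\|D^{-1}\Sigma D\|_*\ge\frac{c}{\eps}\tr\Sigma.
\]
Now \eqref{eq:sum} gives $cp/\eps\le\kappa p$, which is false for $\eps<c/\kappa$.
\end{proof}

\section{Semidefinite mappings and classes without block structure}\label{sec:psd}

For $d=1$ we can also treat the classes with empty interior.

\begin{theorem}\label{thm:scalar}
Let $\bS$ be any matrix convex class with $d=1$.
\begin{enumerate}
\item Suppose that, up to a change $K\mapsto\alpha K+\beta I$ with $\alpha\ne0$, the class consists of the dissipative matrices, the contractions, the Hermitian matrices, the zero matrices, or all matrices. Then the conclusion of Theorem~\ref{thm:main}(1) holds.
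\item In every other case, the conclusions of Theorem~\ref{thm:main}(2) hold.
\item Suppose that $\bS$ consists of the Hermitian matrices with spectrum in a closed interval other than $\R$ or a point, for example the positive semidefinite matrices. Then for every $n\ge2$ and $\kappa\ge1$ there are data with $\Sd^{\bS_n}\neq\emptyset$ and $\delta(\Sd^{\bS_n})>\kappa\,\delta_{n-1}(\Sd^{\bS_n})$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with part 3. We show that $\delta>\kappa\delta_{n-1}$ on some set $(\bS_n-A)C_R$ with $C_R$ invertible. This statement is invariant under scalar affine changes of the class, and it implies part 3 by Lemma~\ref{lem:embed}.

We may assume that the interval has left endpoint $0$ and contains $1$ in its interior. Let
\[
x=(\eps,\eps^2,\dots,\eps^n)^T,\qquad d_i=\eps^{-2i},\qquad D=\operatorname{diag}(d_i),\qquad C_R=D^{-1}.
\]
At $K=I-xx^\dagger$, the normal cone is $\{T:T_H=-\tau xx^*,\ \tau\ge0\}$. It contains, with $\tau=1$, the matrix with entries
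\[
T_{ij}=-\frac{2x_ix_jd_i}{d_i+d_j}.
\]
The entries of $-TD$ are $2\sqrt{d_id_j}/(d_i+d_j)$, so $\|TD\|_*\to n$ as $\eps\to0$.

Suppose that the assertion fails. For all small $\eps$, Lemma~\ref{lem:decomp} writes $T$ as a sum of singular normal vectors $T_\nu$, with parameters $\tau_\nu$, such that $\sum\tau_\nu=1$ and $\sum\|T_\nu D\|_*\le2\kappa n$. For some $\nu$ with $\tau_\nu>0$, the singular matrix $\Theta=-T_\nu D/\tau_\nu$ therefore satisfies $\|\Theta\|_*\le2\kappa n$. It also satisfies
\[
\Theta_{ij}/d_j+\overline{\Theta_{ji}}/d_i=2x_ix_j.
\]
Thus $\re\Theta_{ii}=1$, and $\Theta_{ij}=2\eps^{i-j}-\eps^{2(i-j)}\overline{\Theta_{ji}}$ for $i>j$. A limit point of $\Theta$ as $\eps\to0$ is singular, and is upper triangular with nonzero diagonal entries. This is impossible, and part 3 follows.

Now let $\bS$ be arbitrary. If $\bS_1$ has empty interior, we may assume after an affine change that it is a real interval. Compressions to order one show that every $K\in\bS_n$ is Hermitian with spectrum in $\bS_1$. Direct sums show that all such matrices belong to $\bS_n$. If the interval is a point or $\R$, then the levels split, so Lemma~\ref{lem:one} and Theorem~\ref{thm:general} apply. Otherwise the preceding argument gives part 2 with $n_0=2$.

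If $\bS_1$ has nonempty interior, Theorem~\ref{thm:main} applies, and it remains to list the ball classes. After a translation and a congruence, such a class is given by $(fg^*\otimes K)_H\preceq I$ for two vectors $f,g$. If $fg^*=0$, it consists of all matrices. If $f$ and $g$ are nonzero and parallel, it is an affine image of the dissipative class. Otherwise we restrict to the span of $f,g$ and use a congruence that takes them to $e_1,e_2$. The inequality becomes
\[
\begin{bmatrix}h_{11}I&h_{12}I-K/2\\ \overline{h_{12}}I-K^*/2&h_{22}I\end{bmatrix}\succeq0
\]
with $h_{11},h_{22}>0$. This says that $\|K-2h_{12}I\|\le2\sqrt{h_{11}h_{22}}$.
\end{proof}

\begin{remark}
Consider the matrices whose numerical range lies in the closed sector $|\arg\lambda|\le\varphi$. As $\varphi$ goes from $0$ to $\pi/2$, these classes interpolate between the semidefinite and the dissipative matrices. By Theorem~\ref{thm:scalar}, a bounded number of test vectors suffices only at $\varphi=\pi/2$. The negative results concern formulas based on test vectors; they are not statements about computational complexity.
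\end{remark}

\section{Structured backward errors of the pencil $L(z)$}\label{sec:back}

Let $U=[U_1^T~U_2^T~U_3^T]^T\in\C^{2n+m,k}$ be partitioned as in \eqref{eq:pencil}, and let $\Lambda\in\C^{k,k}$. We regard $(U,\Lambda)$ as an approximate invariant pair, so that $k=1$ gives an approximate eigenpair. Let $\tilde M$ arise from $M$ when $J,R,B$ are replaced by $\tilde J,\tilde R,\tilde B$. The blocks $E$ and $S$ are not perturbed. Define
\[
\eta(U,\Lambda)=\inf\big\{\|\tilde M-M\|:\ \tilde MU+NU\Lambda=0,\ \tilde J^*=-\tilde J,\ \tilde R\succeq0\big\}.
\]
Define $\eta'(U,\Lambda)$ in the same way, but with the constraint $R-\tilde R\succeq0$ used in~\cite{BagS22} in place of $\tilde R\succeq0$. The infimum of the empty set is $\infty$.

\begin{theorem}\label{thm:back}
Let $U$ and $\Lambda$ be arbitrary, and put
\[
X=\begin{bmatrix}U_2\\U_3\end{bmatrix},\qquad Z=U_1,\qquad
\begin{bmatrix}Y_A\\W_A\end{bmatrix}=MU+NU\Lambda,
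\]
where $Y_A$ has $n$ rows. Let $q^0$ and $g_t$ be given by \eqref{eq:qg}. Then $\eta(U,\Lambda)$ is the infimum of all $\gamma>0$ such that $W_A^*W_A\preceq\gamma^2Z^*Z$ and
\begin{equation}\label{eq:back}
q^0\ge g_t^*\big(\gamma(1+t^2)I+2tR\big)^{-1}g_t\qquad\text{for all }t>0\text{ and }\zeta,\xi\in\C^k.
\end{equation}
The same holds for $\eta'(U,\Lambda)$ if $(Y_A,W_A)$ is replaced by $(-Y_A,-W_A)$ and the term $2tR$ is deleted. Each backward error is attained when it is finite.
\end{theorem}
\begin{proof}
Let $A=[R-J~~{-B}]$ and $\D=[\tilde R-\tilde J~~{-\tilde B}]$. Then $\|\tilde M-M\|=\|\D-A\|$, and the constraints in the definition of $\eta$ say that $\D_1$ is dissipative. The equation $\tilde MU+NU\Lambda=0$ is equivalent to $\D X=Y$ and $\D^*Z=W$, where
\[
Y=EU_2\Lambda,\qquad W=\begin{bmatrix}-EU_1\Lambda\\SU_3\end{bmatrix}.
\]
For these data, $Y-AX$ and $W-A^*Z$ are the stated blocks of the residual, and $(A_1)_H=R$. The formula for $\eta$ follows from Theorem~\ref{thm:type2} and \eqref{eq:reduced}.

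For $\eta'$, consider $\D'=A-\D$. The constraints now say that its first block is dissipative, that $\D'X=-Y_A$, and that $\D'^*Z=-W_A$. We apply the same results to $\D'$, with center $0$.
\end{proof}

For an eigenpair, \eqref{eq:back} states that one Hermitian $2\times2$ matrix, rational in $t$, is positive semidefinite on $(0,\infty)$. The eigenvalue need not be imaginary, and the blocks of the eigenvector need not be parallel. When the backward error is positive and finite, Remark~\ref{rem:construct} gives an optimal perturbation.

\begin{thebibliography}{99}

\bibitem{AdhA14} B.~Adhikari and R.~Alam, Structured mapping problems for linearly structured matrices, \emph{Linear Algebra Appl.} 444 (2014), 132--145.

\bibitem{Arv75} W.~Arveson, Interpolation problems in nest algebras, \emph{J. Funct. Anal.} 20 (1975), 208--233.

\bibitem{BagGS21} M.~K.~Baghel, N.~Gillis and P.~Sharma, Characterization of the dissipative mappings and their application to perturbations of dissipative-Hamiltonian systems, \emph{Numer. Linear Algebra Appl.} 28 (2021); arXiv:2104.01170.

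\bibitem{BagS22} M.~K.~Baghel and P.~Sharma, Doubly structured mapping problems of the form $\D x=y$ and $\D^*z=w$, arXiv:2208.12429 (2022).

\bibitem{BleSV17} G.~Blekherman, R.~Sinn and M.~Velasco, Do sums of squares dream of free resolutions?, \emph{SIAM J. Appl. Algebra Geom.} 1 (2017), 175--199.

\bibitem{ChoL01} M.-D.~Choi and C.-K.~Li, Constrained unitary dilations and numerical ranges, \emph{J. Operator Theory} 46 (2001), 435--447.

\bibitem{DavL06} K.~R.~Davidson and R.~H.~Levene, 1-hyperreflexivity and complete hyperreflexivity, \emph{J. Funct. Anal.} 235 (2006), 666--701.

\bibitem{DavKW82} C.~Davis, W.~M.~Kahan and H.~F.~Weinberger, Norm-preserving dilations and their applications to optimal error bounds, \emph{SIAM J. Numer. Anal.} 19 (1982), 445--469.

\bibitem{EffW97} E.~G.~Effros and S.~Winkler, Matrix convexity: operator analogues of the bipolar and Hahn--Banach theorems, \emph{J. Funct. Anal.} 144 (1997), 117--152.

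\bibitem{ElM} M.~ElMursi, Decomposition of bilinear forms as sums of bounded forms, arXiv preprint.

\bibitem{HaaM08} U.~Haagerup and M.~Musat, The Effros--Ruan conjecture for bilinear forms on C$^*$-algebras, \emph{Invent. Math.} 174 (2008), 139--163.

\bibitem{Hil16} R.~Hildebrand, Spectrahedral cones generated by rank 1 matrices, \emph{J. Global Optim.} 64 (2016), 349--397.

\bibitem{IwaMF00} T.~Iwasaki, G.~Meinsma and M.~Fu, Generalized S-procedure and finite frequency KYP lemma, \emph{Math. Probl. Eng.} 6 (2000), 305--320.

\bibitem{KliP06} K.~Kli\'s and M.~Ptak, $k$-hyperreflexive subspaces, \emph{Houston J. Math.} 32 (2006), 299--313.

\bibitem{LiS08} C.-K.~Li and N.-S.~Sze, Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations, \emph{Proc. Amer. Math. Soc.} 136 (2008), 3013--3023.

\bibitem{MacMT08} D.~S.~Mackey, N.~Mackey and F.~Tisseur, Structured mapping problems for matrices associated with scalar products. Part I: Lie and Jordan algebras, \emph{SIAM J. Matrix Anal. Appl.} 29 (2008), 1389--1410.

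\bibitem{Mal06} M.~M.~Malamud, Operator holes and extensions of sectorial operators and dual pairs of contractions, \emph{Math. Nachr.} 279 (2006), 625--655; arXiv:math/0504304.

\bibitem{MehMS18} C.~Mehl, V.~Mehrmann and P.~Sharma, Structured eigenvalue/eigenvector backward errors of matrix pencils arising in optimal control, \emph{Electron. J. Linear Algebra} 34 (2018), 526--560.

\bibitem{Par78} S.~Parrott, On a quotient norm and the Sz.-Nagy--Foia\c{s} lifting theorem, \emph{J. Funct. Anal.} 30 (1978), 311--328.

\bibitem{Ran96} A.~Rantzer, On the Kalman--Yakubovich--Popov lemma, \emph{Systems Control Lett.} 28 (1996), 7--10.

\bibitem{Yak70} V.~A.~Yakubovich, Factorization of symmetric matrix polynomials, \emph{Soviet Math. Dokl.} 11 (1970), 1261--1264.

\end{thebibliography}

\end{document}
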